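# Dimension penalties in quantile regression

Claude

*Autonomous unpublished manuscript*

We study the amount by which the empirical loss of a quantile regression estimator understates its true loss, for any fixed design and any convex penalty. If the observations have positive densities on the range to which the fit is truncated, the mean of this optimism is exactly the expected sum of $F(1-F)/(nf)$ over the interpolated observations. If the densities are bounded below there, the optimism concentrates around this sum, with constants free of the design and of the number of parameters. We deduce an oracle inequality for Akaike's criterion, with leading constant arbitrarily close to one, among linear models with small leverages. This requires continuous error distributions with an exponential moment, whose densities are continuous, positive and consistently estimated at the quantile. In a histogram example where the density vanishes at the quantile, AIC is inconsistent and BIC converges at best logarithmically. Moreover, every nonrandom penalty on the dimension loses a power of $n$ under one of two error laws. This answers a question of van de Geer.

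## 1. INTRODUCTION

Let $Y_1,\ldots,Y_n$ be independent real responses, observed at fixed covariables $x_1,\ldots,x_n$. Write $F_i$ for the distribution function of $Y_i$, and $q_i=g_0(x_i)$ for its $\beta$-quantile, where $0<\beta<1$ is given. A function $g$ is identified with the vector of its values $g_i=g(x_i)$, and $\|g\|^2=\sum_i g_i^2/n$. The empirical loss is

$$\Gamma_n(g)=\frac1n\sum_{i=1}^n\gamma(Y_i-g_i),\qquad \gamma(y)=y(\beta-1\{y<0\}),\tag{1}$$

and the excess loss is

$$\mathcal E(g)=\frac1n\sum_{i=1}^n\int_{q_i}^{g_i}(F_i(t)-\beta)\,dt.\tag{2}$$

For nonrandom $g$, this is the expectation of $\Gamma_n(g)-\Gamma_n(g_0)$.

We consider estimators

$$\hat g=\arg\min_g\{\Gamma_n(g)+\mathrm{pen}(g)\},\tag{3}$$

where $\mathrm{pen}:\mathbf R^n\to[0,\infty]$ is nonrandom, convex, lower semicontinuous and not identically infinite. Among several minimizers we take the lexicographically smallest. If pen is zero on a linear space $V$ and infinite elsewhere, (3) is the regression quantile of [11] in the model $V$. Other examples are $L_1$-penalties on arbitrary dictionaries, total variation penalties and convex shape constraints. The set of interpolated observations and its size are

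$$\hat B=\{i:\ Y_i=\hat g_i\},\qquad \hat d=\#\hat B.\tag{4}$$

Van de Geer [23] showed that an $L_1$-penalty adapts both to the smoothness of $g_0$ and to the growth of $\mathcal E$ near $g_0$, called the margin. She pointed out that one might instead select a linear model by a penalty proportional to its dimension, as in AIC [1] or BIC [20]. She raised the question whether this is still reliable when the densities are not positive at the quantile.

For least squares, dimension penalties rest on exact formulas. Under Gaussian errors, Stein's identity [22] gives the mean optimism of an estimator, and [5] controls its fluctuations. The efficiency of AIC is proved in [21,15].

For quantile regression, Akaike-type criteria have been derived from asymptotic expansions [6,9]. In growing dimension, such expansions restrict the number of parameters or the distribution of the design (see [10,18]). Selection consistency of BIC is studied in [17,14], and rates for $L_0$-penalties in [8]. The count $\hat d$ was proposed as an effective dimension in [12], and it equals the divergence of the $L_1$-penalized fit [16]. The divergence, however, measures optimism for squared loss under Gaussian errors. We know of no earlier exact formula that links interpolation to optimism for the quantile loss.

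In this paper we give such a formula. If $F_i$ has density $f_i$, an interpolated observation costs $T_i(Y_i)/n$, where

$$T_i=\frac{F_i(1-F_i)}{f_i},\tag{5}$$

and the other observations cost nothing. The error of this approximation is a sum of $n$ terms, and every product of distinct terms has mean zero. It therefore concentrates much as a sum of independent variables does, however complicated the estimator is.

The proof starts from an observation in [11]: moving a response without crossing the fit leaves the fit unchanged. Our use of this fact is related to stopping set arguments for Poisson processes [24] and for boundary estimation [19].

Section 2 states the formula. Section 3 derives oracle inequalities, among them the efficiency of AIC. Section 4 shows that dimension penalties fail when the density vanishes at the quantile. The proofs are in Section 5.

## 2. THE IDEAL PENALTY

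Define the *optimism* of $g$ as

$$\mathrm{opt}(g)=\mathcal E(g)-[\Gamma_n(g)-\Gamma_n(g_0)].\tag{6}$$

Minimizing $\Gamma_n+\mathrm{opt}$ over a list of estimators selects the one with the smallest excess loss. A selection criterion should thus approximate (6).

Fix $0<R\le\infty$ with $|q_i|\le R$ for all $i$. Let $\bar g$ be $\hat g$ truncated to $[-R,R]$, so that $\bar g=\hat g$ when $R=\infty$. Put

$$\bar B=\{i\in\hat B:\ |Y_i|\le R\},\qquad \Pi=\frac1n\sum_{i\in\bar B}T_i(Y_i).\tag{7}$$

**Theorem 1.** *Suppose that on $[-R,R]$ each $Y_i$ has a density $f_i$ which is positive almost everywhere. If $R=\infty$, suppose also that $\mathbf E|Y_i|<\infty$. Then every estimator (3) satisfies*

$$\mathbf E\,\mathrm{opt}(\bar g)=\mathbf E\,\Pi\tag{8}$$

*and*

$$\mathbf E(\mathrm{opt}(\bar g)-\Pi)^2\le\frac1n\mathbf E\|\bar g-g_0\|^2+\frac1{n^2}\mathbf E\sum_{i\in\bar B}T_i^2(Y_i).\tag{9}$$

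*If moreover $R<\infty$ and $f_i\ge1/\sigma$ on $[-R,R]$ for all $i$, then for $0<\delta\le1$ and $u>0$, with probability at least $1-2e^{-u}$,*

$$|\mathrm{opt}(\bar g)-\Pi|\le\delta\,(\mathcal E(\bar g)+\Pi)+\frac{2\sigma u}{n\delta}.\tag{10}$$

The model may be misspecified, and it may have more than $n$ parameters. For finite $R$ there is no condition on the tails. The last term in (10) has the order of the error in estimating a single parameter.

**Example 1.** Suppose the $Y_i$ are logistic, with arbitrary locations and common scale $b$. Then $T_i\equiv b$, and (8) with $R=\infty$ reads

$$\mathbf E\,\mathrm{opt}(\hat g)=b\,\mathbf E\hat d/n.\tag{11}$$

So a penalty proportional to $\hat d$ is exactly unbiased, for every $n$, $\beta$, design and convex penalty.

No other law with a positive density and a finite mean has this property. Indeed, take $n=1$ and restrict $g$ to an interval $I$. Then (8) and (11) give $\mathbf E[T_1(Y_1)1\{Y_1\in I\}]=b\,\mathbf P(Y_1\in I)$ for all $I$. Hence $bf_1=F_1(1-F_1)$, which is the logistic equation.

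## 3. MODEL SELECTION

Let $\hat g_1,\ldots,\hat g_M$ be estimators of the form (3), all computed from the full sample. In this section the subscript $k$ labels the estimator.

**Theorem 2.** *Suppose that $|q_i|\le R<\infty$, and that $Y_i$ has a density $f_i\ge1/\sigma$ on $[-R,R]$, for all $i$. Let $0<\delta<1$ and $u>0$. With probability at least $1-2e^{-u}$, the following holds for all numbers $\hat\Pi_k\ge(1+\delta)\Pi_k$. If $\hat k$ minimizes $\Gamma_n(\bar g_k)+\hat\Pi_k$, then*

$$(1-\delta)\mathcal E(\bar g_{\hat k})\le\min_k\left\{(1+\delta)\mathcal E(\bar g_k)+\hat\Pi_k-(1-\delta)\Pi_k\right\}+\frac{4\sigma(u+\log M)}{n\delta}.\tag{12}$$

Since $T_i\le\sigma/4$, the choice $\hat\Pi_k=c\,\hat d_k/n$ is allowed for every $c\ge\sigma/2$. One may also insert in (7) estimates $\hat T_i$, computed from the same data. If $1+\delta\le\hat T_i/T_i\le1+2\delta$ on $[-R,R]$, the term $\hat\Pi_k-(1-\delta)\Pi_k$ is at most $\delta\sigma\hat d_k/n$.

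For instance, the $\hat g_k$ may be the $L_1$-penalized estimators of [23] on a grid of regularization parameters. The cost of selection in (12) involves neither the size of the dictionary nor the eigenvalues of its Gram matrix.

We now turn to Akaike's criterion itself. Here the estimators are not truncated, and densities are needed only near the quantile.

**Regularity condition.** There are a constant $A\ge1$ and a nondecreasing function $w$ with $w(0+)=0$ such that, for all $i$:

(a) $F_i(t+v)-F_i(t)\le w(v)$ for all $t$ and all $v>0$;

(b) on $|t-q_i|\le1/A$ there is a density, with $1/A\le f_i(t)\le A$ and $|f_i(t)-f_i(q_i)|\le w(|t-q_i|)$;

(c) $\mathbf E\exp(|Y_i-q_i|/A)\le2$.

For identically distributed errors, this asks for a continuous distribution function, a density that is continuous and positive at the quantile, and some exponential moment.

For a linear space $V\subseteq\mathbf R^n$, let $\ell(V)$ be its largest leverage, that is, the largest diagonal entry of the orthogonal projection on $V$. Let $\hat g_k$ be the regression quantile in a space $V_k$ of dimension $d_k\ge1$. Given estimates $\hat f_i$ of $f_i(q_i)$, define

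$$\mathrm{AIC}(k)=\Gamma_n(\hat g_k)+\frac{\beta(1-\beta)}n\sum_{i\in\hat B_k}\frac1{\hat f_i}.\tag{13}$$

Almost surely $\#\hat B_k=d_k$ (Lemma 5). If all $\hat f_i$ equal $\hat f$, the penalty is therefore the classical one, $\beta(1-\beta)d_k/(n\hat f)$.

**Theorem 3.** *Assume the regularity condition. For each $\delta>0$ there are $\eta>0$ and $C<\infty$, depending only on $\delta,\beta,A$ and $w$, with the following property. Let $V_1,\ldots,V_M$ be any linear spaces with $\ell(V_k)\le\eta$, and let $u>0$. With probability at least $1-9e^{-u}$, for all $\hat f_i$ with $\max_i|f_i(q_i)/\hat f_i-1|\le\eta$, every minimizer $\hat k$ of (13) satisfies*

$$\mathcal E(\hat g_{\hat k})\le(1+\delta)\min_k\mathcal E(\hat g_k)+\frac Cn\left[u+\log\Big(1+\sum_ke^{-\eta d_k}\Big)\right].\tag{14}$$

The logarithm in (14) is bounded if the number of models of dimension $d$ is bounded by a fixed polynomial in $d$, as it is for nested models. Suppose in addition that $\max_k\ell(V_k)\to0$, that the $\hat f_i$ are uniformly consistent, and that $n\min_k\mathcal E(\hat g_k)\to\infty$ in probability. Then

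$$\frac{\mathcal E(\hat g_{\hat k})}{\min_k\mathcal E(\hat g_k)}\to1\quad\text{in probability}.\tag{15}$$

This is the quantile regression counterpart of the efficiency theorems in [21,15]. No smoothness of $g_0$ and no rate for the $\hat f_i$ is assumed. For balanced designs, where $\ell(V_k)$ is of order $d_k/n$, the leverage condition is just $\max_kd_k=o(n)$.

Without small leverages, the penalty in (13) can be biased to first order. For $V=\mathbf R^n$ and identically distributed responses, the mean optimism is $\int F(1-F)$, which in general differs from $\beta(1-\beta)/f(q)$.

## 4. AN IRREGULAR EXAMPLE

Let $\beta=1/2$ and let $n$ be a power of two. For $d=1,2,4,\ldots,n$, let $V_d$ consist of the vectors that are constant on each of $d$ consecutive blocks of equal length. Let $\hat g_d$ be the regression quantile in $V_d$. Given a penalty $p$ on the dimension, the selected estimator is

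$$\tilde g=\hat g_{\tilde d},\qquad \tilde d\in\arg\min_d\{\Gamma_n(\hat g_d)+p(d)\}.\tag{16}$$

For $r\ge1$, let $G_r$ be the law with density $r|t|^{r-1}/2$ on $[-1,1]$. We take errors $Y_i-q_i$ with such a law, as in Example 1 of [23]. The uniform law $G_1$ satisfies the regularity condition. For $r>1$ the density vanishes at the median.

Formula (8) suggests what will go wrong. Interpolated observations lie at a distance of order $(d/n)^{1/(2r)}$ from the median, where $T_i$ is of order $(d/n)^{(1-r)/(2r)}$. The optimism should thus be of order $(d/n)^{(r+1)/(2r)}$, which is much larger than $d/n$. The next theorem makes the consequences precise.

**Theorem 4.** *Fix $r>1$ and $s>0$. There is a constant $c>0$, depending only on $r$ and $s$, such that the following holds.*

*(i) Let the errors have law $G_r$, and let $g_0=0$. Suppose $0\le p(d)\le c_nd/n$, where $p$ may depend on the data and $1\le c_n=O(\log n)$ is nonrandom. Then, with probability tending to one,*

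$$\mathcal E(\tilde g)\ge c\,c_n^{-\frac{r+1}{r-1}}.\tag{17}$$

*(ii) For all large $n$ and every nonrandom $p$, there are an error law $G_\rho$ with $\rho\in\{1,r\}$, and a function $g_0$ with $\min_{g\in V_d}\|g-g_0\|\le d^{-s}$ for all $d$, such that*

$$\mathbf P\left(\mathcal E(\tilde g)\ge c\,n^{-\frac{2s(r+1)}{4rs+r+1}}\right)\ge\frac12.\tag{18}$$

By (i), a fixed multiple of $d/n$ gives an inconsistent estimator, and BIC gives at best a logarithmic rate. By (ii), no other nonrandom function of the dimension repairs this. The rate in (18) is slower, by a power of $n$, than the rate $(\log n/n)^{s(\rho+1)/(2\rho s+1)}$ of [23, Section 4], for either value of $\rho$.

The question in [23] thus has a negative answer. Dimension penalties are efficient under the conditions of Theorem 3, but they do not adapt to the margin. Part (ii) does not concern data-dependent penalties such as those in [2]. Formula (8) remains exact when the density has a zero, but we do not construct an estimator of $\Pi$ for that case.

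## 5. PROOFS

Lemmas 5–7 give the identity behind Theorems 1 and 2. Lemma 8 controls the observations at which a linear fit is far from $g_0$, as needed for Theorem 3. Lemma 9 treats the example.

**Lemma 5.** *Write $\hat g(y)$ for the estimator (3) at the data $y$, and let $c=\hat g(y)$. If $y_i'-c_i$ and $y_i-c_i$ have the same sign in $\{-1,0,1\}$ for all $i$, then $\hat g(y')=c$. For the regression quantile in a space $V$ of dimension $d$, and continuous $F_i$, one has $\hat d=d$ almost surely.*

**Proof.** The set of minimizers is nonempty, compact and convex, and its graph as a function of $y$ is closed. Its lexicographic minimum is therefore well defined and Borel measurable.

Near $c$, the criteria for $y$ and $y'$ differ by a constant. By convexity, $c$ minimizes both, and the two sets of minimizers agree near $c$. If $y'$ had a lexicographically smaller minimizer, the segment joining it to $c$ would contain such minimizers arbitrarily close to $c$. These would also be minimizers for $y$, a contradiction.

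In a linear model with $\hat d<d$, some nonzero $v\in V$ vanishes on $\hat B$. The function $t\mapsto\Gamma_n(\hat g+tv)$ is then affine near zero, and hence constant there. This contradicts lexicographic minimality. If $\hat d>d$, some $d+1$ responses satisfy one of finitely many fixed nontrivial linear relations, which has probability zero. □

Let $Y$ have distribution function $F$. A *kernel* is a Borel function $K(y,c)$ with $|K(y,c)|\le\bar K(y)$, where $\mathbf E\bar K(Y)<\infty$. We call it *balanced* for $F$ if $\mathbf EK(Y,Y)=0$ and, for every $c$,

$$\int_{y<c}[K(y,c)-K(y,y)]\,dF(y)=\int_{y>c}[K(y,c)-K(y,y)]\,dF(y)=0.\tag{19}$$

**Lemma 6.** *Let $K_i$ be balanced for $F_i$, and put $W_i=K_i(Y_i,\hat g_i)$. Then*

$$\mathbf E\prod_{i\in S}W_i=0\quad\text{for every nonempty }S\subseteq\{1,\ldots,n\}.\tag{20}$$

*If $\lambda>0$ and $\lambda|K_i|\le1/2$ for all $i$, then for either sign and all $u>0$,*

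$$\mathbf P\left(\pm\sum_iW_i>\lambda\sum_iW_i^2+\frac u\lambda\right)\le e^{-u}.\tag{21}$$

**Proof.** For $e\in\{-1,0,1\}^n$, let $\Omega_e$ be the set of $y$ for which $y-\hat g(y)$ has sign pattern $e$. Let $B=\{i:e_i=0\}$. Fix $y_B$, and suppose the section of $\Omega_e$ at $y_B$ is nonempty. Take a point of this section, and let $c$ be its fit. By Lemma 5, the section contains the orthant

$$\prod_{i\notin B}\{t:\ e_i(t-c_i)>0\},\tag{22}$$

and the fit equals $c$ throughout this orthant. Any two orthants with the same directions intersect. Hence all points of the section have the same fit $c$, and the section equals (22).

The integral of $\prod_{i\in S}K_i(y_i,c_i)$ over (22) is a product of one-dimensional integrals. For $i\notin B$, (19) allows us to replace $K_i(y_i,c_i)$ by $K_i(y_i,y_i)$. For $i\in B$, we have $c_i=y_i$ already. Integrating over $y_B$ and summing over $e$ gives

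$$\mathbf E\prod_{i\in S}K_i(Y_i,\hat g_i)=\mathbf E\prod_{i\in S}K_i(Y_i,Y_i).$$

The right side is zero by independence. This proves (20), so the $W_i$ form a multiplicative system in the sense of [3].

It follows that $\mathbf E\prod_i(1\pm\lambda W_i)=1$. Since $1+x\ge\exp(x-x^2)$ for $x\ge-1/2$, Markov's inequality gives (21). □

**Lemma 7.** *Let $I$ be a closed interval containing $q$, on which $Y$ has an almost everywhere positive density $f$. Put $T_I=F(1-F)/f$ on $I$, and $T_I=0$ elsewhere.*

*(i) If $I$ is bounded or $\mathbf E|Y|<\infty$, the following kernel is balanced:*

$$K(y,c)=\xi(y,c)+T_I(y)1\{y=c\},\qquad \xi(y,c)=\int_q^c1_I(t)(1\{y\le t\}-F(t))\,dt.\tag{23}$$

*(ii) If $I$ is bounded, $F$ is continuous and $\phi(c)=\phi(q)+\int_q^c1_I(t)\,dt$, the following kernel is balanced:*

$$K(y,c)=\phi(c)(1\{y<c\}-F(c))+[\phi(y)(1-F(y))+T_I(y)]1\{y=c\}.\tag{24}$$

**Proof.** We have $T_I\,dF=1_IF(1-F)\,dt$, so $T_I(Y)$ is integrable. Also, $|\xi(y,c)|$ is bounded by the length of $I$, and by $|y-q|+\mathbf E|Y-q|$. Thus both functions are kernels.

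(i) By Fubini's theorem,

$$\int_{y<c}[\xi(y,c)-\xi(y,y)]\,dF(y)=\int_{y<c}\int_y^c1_I(1-F)\,dt\,dF(y)=\int_{-\infty}^c1_IF(1-F)\,dt,$$

$$\int_{y>c}[\xi(y,c)-\xi(y,y)]\,dF(y)=\int_{y>c}\int_c^y1_IF\,dt\,dF(y)=\int_c^\infty1_IF(1-F)\,dt.$$

The right sides are the integrals of $T_I\,dF$ over the two half-lines, which proves (19). Since $K(y,q)=0$ for $y\ne q$, and $q$ is not an atom, (19) at $c=q$ gives $\mathbf EK(Y,Y)=0$.

(ii) Let $\Phi=\phi F(1-F)$, which vanishes at $\pm\infty$. The product rule gives $K(y,y)\,dF(y)=d\Phi(y)$. The integrals of $K(y,y)$ over $y<c$ and $y>c$ are therefore $\Phi(c)$ and $-\Phi(c)$. Direct calculation gives the same two values for $K(y,c)$. □

**Proof of Theorem 1.** Use the kernels (23) with $I=[-R,R]$ and $q=q_i$. The derivative of $c\mapsto\gamma(y-c)$ is $1\{y\le c\}-\beta$ for $c\ne y$. Hence

$$\sum_iW_i=n(\Pi-\mathrm{opt}(\bar g)).\tag{25}$$

By (20), the $W_i$ have mean zero and are orthogonal. This gives (8). Since $\xi(c,c)\le0\le T_I(c)$,

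$$W_i^2\le(\bar g_i-q_i)^2+T_i^2(Y_i)1\{i\in\bar B\},\tag{26}$$

which gives (9).

If $f_i\ge1/\sigma$ on $I$, then $2R\le\sigma$, $T_i\le\sigma/4$ on $I$, and $\|\bar g-g_0\|^2\le2\sigma\mathcal E(\bar g)$. So the kernels are bounded by $\sigma$, and $\sum_iW_i^2\le2\sigma n(\mathcal E(\bar g)+\Pi)$. Now apply (21) with $\lambda=\delta/(2\sigma)$. □

**Proof of Theorem 2.** Apply (10) to each $k$, with $u+\log M$ in place of $u$. Put $z=2\sigma(u+\log M)/(n\delta)$. On the resulting event, for all $k$,

$$(1-\delta)\mathcal E(\bar g_k)-z\le\Gamma_n(\bar g_k)+\hat\Pi_k-\Gamma_n(g_0)\le(1+\delta)\mathcal E(\bar g_k)+\hat\Pi_k-(1-\delta)\Pi_k+z.$$

The middle expression is smallest at $\hat k$. □

For Theorem 3, subtract $q_i$ from the $i$-th coordinate of the data and of all functions. Then $g_0=0$, and a linear model $V$ of dimension $d$ becomes an affine space $U$ parallel to $V$. Define

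$$h(t)=\int_0^{|t|}\min(v,1)\,dv,\qquad H(g)=\sum_ih(g_i).$$

By condition (b), $|F_i(t)-\beta|$ lies between $A^{-2}\min(|t|,1)$ and $A\min(|t|,1)$. In particular,

$$H(g)\le A^2n\mathcal E(g),\qquad \sum_i\min(g_i^2,1)\le2H(g).\tag{27}$$

For $0<\tau\le1/A$, put

$$\zeta_i(c)=\int_0^c1\{|t|>\tau\}(1\{Y_i\le t\}-F_i(t))\,dt,\qquad D(g)=\#\{i:\ Y_i=g_i,\ |g_i|>\tau\}.$$

**Lemma 8.** *Assume the regularity condition. For each $\theta>0$ there are $\eta>0$ and $C$, depending only on $\theta,\tau,A$ and $w$, such that the following holds. If $\ell(V)\le\eta$ and $u>0$, then with probability at least $1-3e^{-u}$,*

$$\Big|\sum_i\zeta_i(g_i)\Big|+D(g)\le\theta(H(g)+d)+Cu\quad\text{for all }g\in U.\tag{28}$$

**Proof.** We use Gaussian perturbations, as in the PAC-Bayesian bounds of [13,7]. Fix $0<\lambda\le1/(2A)$. Below, $o(1)$ tends to zero with $\eta$, for fixed $\lambda,\tau,A$ and $w$.

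Let $\pi$ be the probability measure on $U$ with density proportional to $\exp(-\lambda^2H)$. For $g\in U$, put $g'=g+Z/\lambda$, where $Z$ is standard Gaussian in $V$ for the Euclidean inner product. Write $\mathbf E'$ for expectation over $Z$. The variance of $Z_i$ is the leverage $\ell_i\le\eta$, and $\sum_i\ell_i=d$.

We first bound the normalizing constant of $\pi$. The geometric Brascamp–Lieb inequality [4] says that if unit vectors $b_i\in V$ satisfy $\sum_i\ell_i\,b_i\otimes b_i=\mathrm{Id}_V$, then for nonnegative integrable $\varphi_i$,

$$\int_V\prod_i\varphi_i(\langle v,b_i\rangle)^{\ell_i}\,dv\le\prod_i\Big(\int\varphi_i\Big)^{\ell_i}.$$

Take for $b_i$ the normalized projections of the coordinate vectors, so that $v_i=\sqrt{\ell_i}\langle v,b_i\rangle$. Coordinates with $\ell_i=0$ contribute factors at most one to $\exp(-\lambda^2H)$, and can be dropped. With $\kappa_i=\sqrt{\ell_i}/\lambda$, a shift and a change of scale in each one-dimensional integral give

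$$\int_Ue^{-\lambda^2H}\le\prod_i\left(\frac1\lambda\int e^{-h(\kappa_it)/\kappa_i^2}\,dt\right)^{\ell_i}\le\left(\frac{\sqrt{2\pi}+o(1)}\lambda\right)^d.$$

The last step holds because $h(\kappa t)/\kappa^2$ increases to $t^2/2$ as $\kappa\downarrow0$.

Since $h''\le1$, we have $\lambda^2\mathbf E'H(g')\le\lambda^2H(g)+d/2$. The entropy of $g'$ is $(d/2)\log(2\pi e/\lambda^2)$. The Kullback–Leibler divergence of its law from $\pi$ is thus at most $\lambda^2H(g)+o(1)d$.

Now let $X$ be a jointly measurable random function on $U$, with $\mathbf Ee^{X(g)}\le1$ for every $g$. With probability at least $1-e^{-u}$, we have $\int e^Xd\pi\le e^u$. The variational formula for the divergence then gives

$$\mathbf E'X(g')\le\lambda^2H(g)+o(1)d+u\quad\text{for all }g\in U.\tag{29}$$

Let $N(g)=\#\{i:|g_i|>\tau/2\}$. As $\sum_i\mathbf E'Z_i^4\le3\eta d$,

$$\mathbf E'N(g')\le\#\{i:|g_i|>\tau/4\}+o(1)d\le32\tau^{-2}H(g)+o(1)d.\tag{30}$$

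The variable $\zeta_i(c)$ is centered, vanishes for $|c|\le\tau$, and is bounded in absolute value by $|Y_i|+\mathbf E|Y_i|$. By condition (c), we may therefore apply (29) to

$$X(g)=\pm\lambda\sum_i\zeta_i(g_i)-C_A\lambda^2N(g),$$

where $C_A$ depends only on $A$.

Moreover, $\zeta_i$ is 1-Lipschitz, and $\zeta_i(g_i')=\zeta_i(g_i)=0$ unless $|g_i|>\tau/2$ or $|Z_i|/\lambda>\tau/2$. Hence

$$\sum_i\mathbf E'|\zeta_i(g_i')-\zeta_i(g_i)|\le\frac{\sqrt\eta}\lambda N(g)+\frac{24\eta d}{\tau^3\lambda^4}=o(1)(H(g)+d).$$

Together with (29) and (30), this yields

$$\Big|\sum_i\zeta_i(g_i)\Big|\le(1+32C_A\tau^{-2})\lambda H(g)+o(1)(H(g)+d)+u/\lambda.\tag{31}$$

Finally, let $\kappa=2\sqrt\eta/\lambda$, which is at most $\tau/2$ for small $\eta$. By condition (a), (29) also applies to

$$X(g)=\#\{i:\ |Y_i-g_i|\le\kappa,\ |g_i|>\tau/2\}-2w(2\kappa)N(g).$$

By Chebyshev's inequality, an index counted in $D(g)$ is counted in the first term of $X(g')$ with probability at least $3/4$. Therefore

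$$\tfrac34D(g)\le\lambda^2H(g)+o(1)(H(g)+d)+u.\tag{32}$$

In (31) and (32), choose first $\lambda$ and then $\eta$ small enough. □

**Proof of Theorem 3.** Consider first one model, with fit $\hat g$, and write $H=H(\hat g)$.

*Step 1: the error of the criterion.* Fix $\theta>0$. Use the kernels (23) with $I=[-\tau,\tau]$, and put $\hat T_i=\beta(1-\beta)/\hat f_i$. Then

$$n[\mathrm{AIC}-\Gamma_n(g_0)-\mathcal E(\hat g)]=\sum_iW_i+\sum_i\zeta_i(\hat g_i)+\sum_{i\in\hat B}\big[\hat T_i-T_i(Y_i)1\{|Y_i|\le\tau\}\big].\tag{33}$$

By condition (b), $T_i(t)\to T_i(0)$ as $t\to0$, uniformly in $i$. Also $|\hat T_i-T_i(0)|\le\eta A/4$. For small $\tau$ and $\eta$, the last sum in (33) is thus at most $\theta d/3+AD(\hat g)$ in absolute value.

The kernels are bounded by $A$. As in (26), and by (27), $\sum_iW_i^2\le2H+A^2d$. Apply (21) with a small fixed $\lambda$, and Lemma 8 with $\theta/(3A)$ in place of $\theta$. With probability at least $1-5e^{-u}$,

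$$n\,|\mathrm{AIC}-\Gamma_n(g_0)-\mathcal E(\hat g)|\le\theta(H+d)+C_1u.\tag{34}$$

The event does not depend on the $\hat f_i$, and $C_1$ does not change when $\eta$ is decreased.

*Step 2: the dimension is bounded by the loss.* In this step, all constants depend only on $\beta,A$ and $w$. Put $t_0=\beta(1-\beta)/(2A)$, and take now $\tau=t_0/8$. Then $T_i\ge t_0$ on $I=[-\tau,\tau]$.

Let $g^*$ minimize $H(\cdot)$ over $U$. It is nonrandom, and $H(g^*)\le H$. Let $\chi$ denote truncation to $I$. Use the kernels (24) with $\phi_i(c)=\chi(c)-\chi(g_i^*)$, and write $\hat\phi_i=\phi_i(\hat g_i)$. By (27), $\sum_i\hat\phi_i^2\le8H$.

Since $\hat g$ is a minimizer, there are $a_i\in[0,1]$, with $a_i=1\{Y_i<\hat g_i\}$ for $i\notin\hat B$, such that $(a_i-\beta)_i$ is orthogonal to $V$. In terms of these numbers,

$$W_i=\hat\phi_i(a_i-\beta)-\hat\phi_i(F_i(\hat g_i)-\beta)+1\{i\in\hat B\}\big[\hat\phi_i(1-F_i(Y_i)-a_i)+T_i(Y_i)1_I(Y_i)\big].\tag{35}$$

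Orthogonality to $\hat g-g^*$ gives

$$\Big|\sum_i\hat\phi_i(a_i-\beta)\Big|\le\sum_i\big[(|\hat g_i|-\tau)_++(|g_i^*|-\tau)_+\big]\le CH.$$

By the Cauchy–Schwarz inequality and (27), also $\sum_i|\hat\phi_i(F_i(\hat g_i)-\beta)|\le CH$. Moreover, $|\hat\phi_i(1-F_i(Y_i)-a_i)|\le2\tau=t_0/4$. Summing (35), we obtain

$$t_0(d-D(\hat g))\le\sum_iW_i+CH+t_0d/4.$$

The kernels are bounded, and $\sum_iW_i^2\le C(H+d)$. By (21) and Lemma 8, with probability at least $1-4e^{-u}$,

$$\sum_iW_i\le t_0(H+d)/4+Cu,\qquad D(\hat g)\le(H+d)/4+Cu.$$

On this event,

$$d\le C_0(H+u),\tag{36}$$

where $C_0$ does not depend on $\theta$.

*Step 3: all models.* Let $v=u+\log(1+\sum_ke^{-\eta d_k})$. Apply (34) and (36) to model $k$, with $v+\eta d_k$ in place of $u$. All these bounds hold together with probability at least $1-9e^{-u}$.

Take $\eta$ so small that $C_0\eta\le1/2$ and $C_1\eta\le\theta$. Then (36) gives $d_k\le2C_0(H(\hat g_k)+v)$. By (34) and (27),

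$$|\mathrm{AIC}(k)-\Gamma_n(g_0)-\mathcal E(\hat g_k)|\le\theta(1+4C_0)A^2\,\mathcal E(\hat g_k)+C_2v/n\quad\text{for all }k.$$

Choose $\theta$ small in terms of $\delta$, and compare $\hat k$ with the minimizer of $\mathcal E(\hat g_k)$. □

We return to the example of Section 4. Write $\Delta_d=\Gamma_n(g_0)-\Gamma_n(\hat g_d)$, which is nondecreasing in $d$.

**Lemma 9.** *There are constants $0<c_1\le1\le C_1$, depending only on $r$, with the following property. Let the errors have law $G_\rho$, $\rho\in\{1,r\}$, and let $g_0\in V_d$. With probability at least $1-C_1/d$, both $\Delta_d$ and $\mathcal E(\hat g_d)$ lie between $c_1(d/n)^{(\rho+1)/(2\rho)}$ and $C_1(d/n)^{(\rho+1)/(2\rho)}$.*

**Proof.** Both quantities are averages of $d$ independent, identically distributed, nonnegative block contributions. Consider a block, of size $m=n/d$. Let $\hat G$ be the empirical distribution function of its errors, and $\mu$ their lower median. The two contributions are

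$$\max_t\int_0^t(\tfrac12-\hat G)=\int_0^\mu(\tfrac12-\hat G)\qquad\text{and}\qquad\int_0^\mu(G_\rho-\tfrac12).$$

With $Q=\sup|\hat G-G_\rho|$, both are at most $Q|\mu|\le Q(2Q)^{1/\rho}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their second moments are $O(m^{-(\rho+1)/\rho})$.

Define $t_m$ by $G_\rho(t_m)=1/2+1/(4\sqrt m)$. The event $\hat G(t_m)\le1/2-1/(4\sqrt m)$ has positive probability for each $m$. By the central limit theorem, this probability has a positive limit. On this event $\mu>t_m$, and both contributions are at least a constant times $m^{-(\rho+1)/(2\rho)}$. Their means are therefore of this order, and Chebyshev's inequality completes the proof. □

**Proof of Theorem 4.** Put $a=(r+1)/(2r)<1$. Let the errors have law $G_r$, and let $g_0=0$. Suppose that, for a nonrandom dyadic $d'\to\infty$,

$$p(d')-p(d)\le\tfrac12c_1(d'/n)^a\quad\text{for all }d.\tag{37}$$

Put $d''=2^{-j}d'$, where $j$ is fixed and $C_12^{-ja}<c_1/2$. With probability at least $1-2C_1/d''$, the bounds of Lemma 9 hold for all dyadic $d\ge d''$. On this event, $\Delta_{d'}-\Delta_d>\frac12c_1(d'/n)^a$ for all $d\le d''$. Hence $\tilde d>d''$, and

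$$\mathcal E(\tilde g)\ge c_12^{-ja}(d'/n)^a.\tag{38}$$

(i) Take the largest dyadic $d'$ with $d'/n\le(c_1/(2c_n))^{1/(1-a)}$. Then $d'\to\infty$ and (37) holds. Since $a/(1-a)=(r+1)/(r-1)$, (38) gives (17).

(ii) Take a dyadic $L$ of order $n^{a/(a+2s)}$. Then $\epsilon_n=(L/n)^a$ is of order $L^{-2s}$, which is the rate in (18). Let $b^2=\theta\epsilon_n$, where $\theta$ is a small constant and $0<b\le L^{-s}$.

Consider errors with law $G_1$, and let $g_0\in V_{2L}$ alternate between $b$ and $-b$. This function satisfies the approximation condition. By symmetry and convexity,

$$\mathcal E(g)\ge\mathcal E(0)=b^2/4\quad\text{for all }g\in V_L.$$

Let $\Omega$ be the event that the bounds of Lemma 9 hold for all dyadic $d\ge2L$, and that $\Gamma_n(0)-\Gamma_n(g_0)\le b^2$. This difference has mean $b^2/4$ and variance at most $b^2/n$. Since $nb^2\to\infty$, we have $\mathbf P(\Omega)\to1$.

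If $\mathcal E(\tilde g)\ge b^2/4$ with probability at least $1/2$, then (18) holds with $\rho=1$. Otherwise, some outcome in $\Omega$ has $\mathcal E(\tilde g)<b^2/4$. Let $d'$ be the dimension selected at that outcome. Then $d'\ge2L$ and $c_1d'/n\le b^2/4$. Because $0\in V_d$, we have for every $d$

$$p(d')-p(d)\le\Gamma_n(0)-\Gamma_n(\hat g_{d'})\le b^2+C_1d'/n\le\Big(1+\frac{C_1}{4c_1}\Big)\theta\epsilon_n.$$

For small $\theta$ this implies (37), which is a statement about the nonrandom function $p$ alone. Hence (38) applies, and (18) holds with $\rho=r$ and $g_0=0$. □

## REFERENCES

1. Akaike, H. Information theory and an extension of the maximum likelihood principle. Second International Symposium on Information Theory, Budapest (1973) 267-281.
2. Arlot, S., and Bartlett, P.L. Margin-adaptive model selection in statistical learning. Bernoulli 17 (2011) 687-713.
3. Azuma, K. Weighted sums of certain dependent random variables. Tôhoku Math. J. 19 (1967) 357-367.
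4. Ball, K. Volumes of sections of cubes and related problems. Lecture Notes in Math. 1376, Springer (1989) 251-260.
5. Bellec, P.C., and Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49 (2021) 1864-1903.
6. Burman, P., and Nolan, D. A general Akaike-type criterion for model selection in robust regression. Biometrika 82 (1995) 877-886.
7. Catoni, O. PAC-Bayesian Supervised Classification. IMS Lecture Notes 56, 2007.
8. Chen, L.-Y., and Lee, S. Sparse quantile regression. J. Econometrics 235 (2023) 2195-2217.
9. Giessing, A., and He, X. On the predictive risk in misspecified quantile regression. J. Econometrics 213 (2019) 235-260.
10. He, X., and Shao, Q.-M. On parameters of increasing dimensions. J. Multivariate Anal. 73 (2000) 120-135.
11. Koenker, R., and Bassett, G. Regression quantiles. Econometrica 46 (1978) 33-50.
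12. Koenker, R., Ng, P., and Portnoy, S. Quantile smoothing splines. Biometrika 81 (1994) 673-680.
13. Langford, J., and Shawe-Taylor, J. PAC-Bayes and margins. Advances in Neural Information Processing Systems 15, 2002.
14. Lee, E.R., Noh, H., and Park, B.U. Model selection via Bayesian information criterion for quantile regression models. J. Amer. Statist. Assoc. 109 (2014) 216-229.
15. Li, K.-C. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. 15 (1987) 958-975.
16. Li, Y., and Zhu, J. $L_1$-norm quantile regression. J. Comput. Graph. Statist. 17 (2008) 163-185.
17. Machado, J.A.F. Robust model selection and M-estimation. Econometric Theory 9 (1993) 478-493.
18. Pan, X., and Zhou, W.-X. Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. Inf. Inference 10 (2021) 813-861.
19. Reiß, M., and Selk, L. Efficient estimation of functionals in nonparametric boundary models. Bernoulli 23 (2017) 1022-1055.
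20. Schwarz, G. Estimating the dimension of a model. Ann. Statist. 6 (1978) 461-464.
21. Shibata, R. An optimal selection of regression variables. Biometrika 68 (1981) 45-54.
22. Stein, C. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9 (1981) 1135-1151.
23. van de Geer, S.A. Adaptive quantile regression. Recent Advances and Trends in Nonparametric Statistics, M.G. Akritas and D.N. Politis (eds.), Elsevier (2003) 235-250.
24. Zuyev, S. Stopping sets: gamma-type results and hitting properties. Adv. Appl. Probab. 31 (1999) 355-366.
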